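\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\begin{document}
\title{The number of steady states of the rate equations for Erd\H{o}s--R\'enyi, regular random, and all-to-all neuronal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neuronal network can store information in its level of activity. We ask how many steady levels the rate equations allow for an unstructured network of excitatory and inhibitory binary neurons with one threshold, two synaptic efficacies, and continuous Gaussian noise. All-to-all networks have at most three, as does the diffusion approximation of Erd\H{o}s--R\'enyi (ER) networks. We prove that in ER and regular random (RR) networks with suitably chosen parameters the number grows without bound with the mean degree $c$. Counting the steady states that are resolved at precision $c^{-A}$, for any fixed $A\ge1$, we find the exact growth exponents. Up to logarithms, the maximum over all parameters is $c^{3/8}$. This order is reached in balanced networks with rare and strong inhibition, by states that are linearly stable for any prescribed ratio of the response times. If the fraction of inhibitory neurons is held fixed, the maximum is $c^{1/4+o(1)}$ for every rational fraction and $c^{1/8+o(1)}$ for almost every fraction. The additional states originate in the discreteness of the synaptic input.
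\end{abstract}

\maketitle

\section{Introduction}

A population of neurons that can rest at many levels of activity can remember a graded quantity. Models usually obtain multiple levels from structure that is built in, such as bistable subunits \cite{Koulakov}, several degree classes \cite{Christ}, weakly coupled modules \cite{Boudourides}, or a response function designed for the purpose \cite{Avram}. Random networks can have many microscopic fixed points \cite{Marcus}, but these need not differ in their mean activity.

The cortical model of Refs.~\cite{Goltsev,Lee} has no such structure. All neurons share one threshold, and each of its two populations has one synaptic efficacy. Lopes and Goltsev \cite{Lopes} compared its rate equations on Erd\H{o}s--R\'enyi (ER), regular random (RR), and all-to-all networks. The bifurcations depended on the topology, but away from them each network had one or three steady states, as in Ref.~\cite{Lee}. Response functions with several inflection points were anticipated for mixtures of populations with different thresholds \cite{Goltsev}. To our knowledge, nobody has asked how many steady states the homogeneous model can have.

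Here we show that this number separates all-to-all networks from random ones. In the former it never exceeds three. In ER and RR networks of mean degree $c$, with tuned parameters, there can be of order $c^{3/8}$ stable steady states. The exponent is optimal for states resolved at polynomial precision. For the same count at a fixed fraction of inhibitory neurons, the optimal exponent is $1/4$ if the fraction is rational and $1/8$ for almost every fraction. All results concern the rate equations of the infinite network with continuous Gaussian noise.

The mechanism is the sawtooth correction to the central limit theorem for integer variables. This correction is classical \cite{Esseen}, and it is known to make the coverage of binomial confidence intervals oscillate with the sample size \cite{Brown}. Discrete inputs are also known to shape the phase diagram of threshold networks \cite{Szejka} and to produce oscillations that the diffusion approximation misses \cite{Goldobin}. Our contribution is to show that the sawtooth creates steady states, and to bound their number uniformly in the parameters.

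\section{Model}

A fraction $g_i=g\in(0,1)$ of the neurons is inhibitory, and $g_e=1-g$. An active presynaptic neuron contributes $J_e>0$ or $J_i<0$ to the input, according to its type. The noise is Gaussian with mean $\langle n\rangle$ and variance $\sigma^2>0$. The fractions of active neurons obey \cite{Goltsev,Lee,Lopes}
\begin{equation}
\dot\rho_e=-\rho_e+\Psi(\rho_e,\rho_i),\qquad
\dot\rho_i=\alpha[-\rho_i+\Psi(\rho_e,\rho_i)],
\label{rate}
\end{equation}
where $\Psi$ is the probability that the input exceeds the threshold $\Omega$, and $\alpha>0$ is the ratio of the inhibitory to the excitatory response rate. The steady states are the points $\rho_e=\rho_i=\rho$ at which
\begin{equation}
f(\rho)=\Psi(\rho,\rho)-\rho
\end{equation}
vanishes. Reference~\cite{Lopes} uses continuous noise in its all-to-all formula and restricts the noise to integers in the other two. We use continuous noise throughout.

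We measure inputs in units such that $J_e-J_i=1$, and put
\begin{equation}
\beta=J_e\in(0,1),\qquad \theta=\Omega-\langle n\rangle,\qquad
b=c(\beta-g),\qquad v=cg(1-g).
\end{equation}
Since $b=c(g_eJ_e+g_iJ_i)$, the network is balanced when $b=0$. Below, $Z$ is a standard normal variable, independent of all others, with density $\phi$ and distribution function $\Phi$.

\subsection{Erd\H{o}s--R\'enyi and regular random networks}

Let $c$ be an integer. In an ER network the numbers of active excitatory and inhibitory presynaptic neurons are independent Poisson variables with means $cg_e\rho_e$ and $cg_i\rho_i$. In a RR network each of the $c$ presynaptic neurons is, independently, of these two kinds with probabilities $g_e\rho_e$ and $g_i\rho_i$, and is silent otherwise.

At $\rho_e=\rho_i=\rho$, the total number $K$ of active presynaptic neurons is therefore Poisson with mean $c\rho$ (ER) or binomial with parameters $(c,\rho)$ (RR). Given $K=k$, the number $L_k$ of inhibitory ones is binomial with parameters $(k,g)$. In both networks,
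\begin{equation}
f(\rho)=\E\,a_K,\qquad a_k=\psi(k)-\frac kc,\qquad
\psi(k)=\Prob(L_k\le\beta k-\theta+\sigma Z).
\label{mix}
\end{equation}
The topology enters only through the law of $K$. We write $\ell(\rho)$ for the standard deviation of $K/c$, so that $\ell^2=\rho/c$ (ER) or $\ell^2=\rho(1-\rho)/c$ (RR).

\subsection{All-to-all network and diffusion approximation}

In an all-to-all network the recurrent input equals its mean \cite{Lopes}. The diffusion approximation of the ER network, familiar from the theory of balanced networks \cite{Vreeswijk}, also keeps the variance. The two response functions are
\begin{equation}
\Psi_{\rm all}(\rho,\rho)=\Phi\Big(\frac{b\rho-\theta}{\sigma}\Big),\qquad
\Psi_{\rm diff}(\rho,\rho)=\Phi\Big(\frac{b\rho-\theta}{\sqrt{V\rho+\sigma^2}}\Big),
\label{smooth}
\end{equation}
where $V=c(g_eJ_e^2+g_iJ_i^2)$.

\subsection{Counting convention and notation}

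Fix $A\ge1$. Let $M$ be the largest integer for which there are points $0\le\rho_0<\dots<\rho_M\le1$ where $f$ alternates in sign and $|f|>c^{-A}$, with $M=0$ if there are no such points. We call these sign changes \emph{crossings}. There are at least $M$ steady states, and this remains true after any continuous perturbation of $\Psi$ of size at most $c^{-A}$.

We take $c$ large and put $\Lambda=\ln c$. The letter $C$ denotes constants that may change from line to line. They do not depend on $c,g,\beta,\theta,\sigma$, except that they may depend on $g$ when $g$ is declared fixed. Both $X\lesssim Y$ and $X=\tO(Y)$ mean $|X|\le\Lambda^CY$. A quantity is \emph{negligible} if it is uniformly $O(c^{-B})$ for every $B$. We write $\{t\}$ for the fractional part of $t$, $\|t\|$ for its distance to the nearest integer, and
\begin{equation}
S(t)=\tfrac12-\{t\}
\end{equation}
for the sawtooth function. We call $g$ \emph{Diophantine} if for every $\varepsilon>0$ there is $C_\varepsilon$ such that
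\begin{equation}
\|jg\|\ge C_\varepsilon^{-1}j^{-1-\varepsilon}\quad\text{for all integers }j\ge1.
\label{dio}
\end{equation}
Almost every $g$ is Diophantine by the Borel--Cantelli lemma, and so is every algebraic irrational by Roth's theorem \cite{Roth}.

\section{Steady states}

Our main result is the following.

\medskip\noindent\textbf{Theorem 1.} \emph{The all-to-all network and the diffusion approximation have at most three steady states. In both ER and RR networks, for fixed $A\ge1$ and large $c$, the number $M$ of crossings behaves as follows.}

(a) \emph{Its maximum over $g,\beta,\theta,\sigma$ lies between $C^{-1}c^{3/8}$ and $\Lambda^Cc^{3/8}$. The lower bound is reached in balanced networks with $g$ proportional to $c^{-1/2}$.}

(b) \emph{For fixed $g$, its maximum over $\beta,\theta,\sigma$ is at most $\Lambda^Cc^{1/4}$. If $g$ is rational, this maximum is at least $C^{-1}c^{1/4}$.}

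(c) \emph{For fixed Diophantine $g$, its maximum over $\beta,\theta,\sigma$ is $c^{1/8+o(1)}$.}

(d) \emph{If $\sigma\ge\Lambda$, then $M\le\Lambda^C$.}
\medskip

The exponents have a simple origin. If $\beta$ is close to a fraction with denominator $q$, then $f$ carries a sawtooth of height $1/(q\sqrt v)$. Its teeth survive the fluctuations of $K$ down to a spacing of order $c^{-1/2}$. Near a saddle-node point of the smooth theory, the sawtooth decides the sign of $f$ in a window of width $(q\sqrt v)^{-1/2}$. A cusp would give a wider window, but we shall see that the smooth theory has no cusp without noise, while strong noise erases the sawtooth.

\subsection{The smooth theories}

Let $u=u(x)=\Phi^{-1}(x)$, so that $u'=1/\phi(u)$ and $u''=u/\phi(u)^2$. All-to-all steady states solve $\sigma u(\rho)=b\rho-\theta$. Since $u''$ has one zero, Rolle's theorem allows at most three solutions.

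In the diffusion approximation the equation is $\sqrt V Q_r(\rho)=b\rho-\theta$, with $r=\sigma^2/V$ and $Q_r(x)=\sqrt{x+r}\,u(x)$. Differentiation gives
\begin{equation}
(x+r)^{3/2}Q_r''=-\frac u4+R+uR^2,\qquad R=\frac{x+r}{\phi(u)}.
\label{Qpp}
\end{equation}
For $u\ge0$ we have $R>1$, and this is positive. For $u<0$ it vanishes only if $R=R_+(u)=(1+\sqrt{1+u^2})/(2|u|)$, that is, if $r=\phi(u)R_+(u)-\Phi(u)$. The last expression has derivative $\phi(u)(|u|R_+-1+R_+')>0$. Hence $Q_r''$ has at most one zero, and again there are at most three solutions.

We also need the noiseless function $Q=Q_0$. For $u\le0$, Mills' inequality gives $|u|R<1$. The right-hand side of Eq.~(\ref{Qpp}) then exceeds $|u|/4$, and by continuity it is bounded below by a positive constant. For $u\ge0$ it is at least $R+3uR^2/4\ge R^2/C$. Thus $Q$ is strictly convex, and $Q'=(u/2+R)/\sqrt x$ increases from $-\infty$ to $\infty$.

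The density $\phi(u)$ is within a constant factor of $x(1-x)(1+|u|)$, and $|u|\le\sqrt{2\Lambda}$ on $[1/c,1-1/c]$. On this interval we obtain
\begin{equation}
Q''\gtrsim x^{-3/2}(1-x)^{-2},\qquad |Q'|\lesssim x^{-1/2}(1-x)^{-1},\qquad
|(u^2)''|\lesssim x^{-2}(1-x)^{-2}.
\label{curv}
\end{equation}

\subsection{The sawtooth correction}

Define
\begin{equation}
s(x)=\sqrt{vx},\qquad T(x)=bx-\theta-\sqrt v\,Q(x),\qquad
T_1(x)=T(x)+\frac{(1-2g)(1-u^2)}6,
\end{equation}
and put $H=\Lambda^{10}$. The function $T$ is concave.

\medskip\noindent\textbf{Lemma 1.} \emph{Let $\sigma\le\Lambda$, $1\le k\le c-1$, and $x=k/c$.}

(i) \emph{If $|T(x)|\le h$, where $\Lambda^3\le h\le s/\Lambda$, then}
\begin{equation}
a_k=\frac{\phi(u)}s\Big[T_1(x)+\E S(\beta k-\theta+\sigma Z)+O(\Lambda h^2/s)\Big].
\label{ak}
\end{equation}

(ii) \emph{If $|T(x)|\ge H$, then $a_k$ has the sign of $T(x)$.}
\medskip

\emph{Proof.} We first derive Esseen's expansion \cite{Esseen} with a relative error that is uniform in $g$. Suppose $s\ge\Lambda^4$, and let $l=gk+sz$ be an integer with $|z|\le2\Lambda$. Then $l=gk[1+(1-g)z/s]$ and $k-l=(1-g)k(1-gz/s)$, so Stirling's formula gives
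\begin{equation}
\Prob(L_k=l)=\frac{\phi(z)}s\Big[1+\frac{(1-2g)(z^3-3z)}{6s}+O(\Lambda^6/s^2)\Big].
\label{local}
\end{equation}
Within the same error this equals $G(z+\frac1{2s})-G(z-\frac1{2s})$, where $G(z)=\Phi(z)+(1-2g)(1-z^2)\phi(z)/(6s)$.

Let $t=gk+sy$ with $|y|\le\Lambda$. We sum over $l\le t$ if $y\le0$, and over $l>t$ otherwise. In either case the sum of $\phi(z)/s$ is $O(\phi(y))$. The terms with $|z|>2\Lambda$ contribute at most $e^{-\Lambda^2}\le\phi(y)/s^2$ by Bernstein's inequality. The main terms telescope, and the result for $\Prob(L_k\le t)$ is $G(y+S(t)/s)$. Hence
\begin{equation}
\Prob(L_k\le t)=\Phi(y)+\frac{\phi(y)}s\Big[\frac{(1-2g)(1-y^2)}6+S(t)+O(\Lambda^6/s)\Big].
\label{esseen}
\end{equation}
Now take $t=\beta k-\theta+\sigma Z$, which gives $y=u+(T+\sigma Z)/s$. The event $|Z|>\Lambda$ has negligible probability. Outside it, $|y-u|\le2h/s\le2/\Lambda$. Expanding Eq.~(\ref{esseen}) around $y=u$ and averaging over $Z$ proves (i).

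For (ii), suppose first that $s\ge\Lambda^8$. Part (i) with $h=\Lambda^3$ shows that $a_k$ has the sign of $T$ when $T=\pm\Lambda^3$. Both $a_k$ and $T$ decrease with $\theta$, so the same holds whenever $|T|\ge\Lambda^3$.

If $s<\Lambda^8$, write $\psi(k)=\Prob(L_k-gk-\sigma Z-su\le T)$. By Bernstein's inequality, the random variable here has modulus at most $3\Lambda^9$ except with negligible probability. Thus $\psi(k)>1-1/c$ if $T\ge H$, and $\psi(k)<1/c$ if $T\le-H$. \hfill$\square$
\medskip

Next we average over $K$. Put $d(x)=1/[(1-x)\sqrt{cx}]$. In both networks,
\begin{equation}
d\ge c^{-1/2},\qquad c\ell\ge\frac1d,\qquad \frac{\ell}{x(1-x)}\le d .
\label{dd}
\end{equation}
Call $\rho\in(0,1)$ \emph{interior} if $\ell(\rho)\le\rho(1-\rho)/\Lambda^2$. For such $\rho$ we have $c\ell\ge\Lambda^2$ and $\rho(1-\rho)\ge\Lambda^4/c$. By Bernstein's inequality, $K/c$ lies in
\[
U_\rho=[\rho-\Lambda\ell,\rho+\Lambda\ell]\subset[1/c,1-1/c]
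\]
except with negligible probability. Since $\E a_K^2\le3$, the exceptional event contributes negligibly to $f$. Lemma 1(ii) therefore gives a \emph{sign rule} for $\sigma\le\Lambda$: if $|T|\ge H$ on $U_\rho$, then $f(\rho)$ has the sign of $T(\rho)$ or is negligible.

Suppose instead that $|T|\le H$ on $U_\rho$, that $s(\rho)\ge\Lambda^{12}$, and that $\sigma\le\Lambda$. Then Eq.~(\ref{ak}) applies on $U_\rho$ with $h=H$, and its bracket is $\tO(1)$. The logarithmic derivative of $\phi(u)/s$ is $O(1/[x(1-x)])$, so this prefactor varies on $U_\rho$ by a factor $1+\tO(d)$. The conditional mean of $T_1(K/c)$, given $K/c\in U_\rho$, equals $T_1(\xi)$ for some $\xi\in U_\rho$. Consequently,
\begin{equation}
f(\rho)=\frac{\phi(u)}s\Big[T_1(\xi)+\bar S(\rho)+\tO(s^{-1}+d)\Big],\qquad
\bar S(\rho)=\E S(\beta K-\theta+\sigma Z),
\label{main}
\end{equation}
where $u$, $s$, and $d$ are evaluated at $\rho$. The harmonics of $\bar S$ are controlled by
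\begin{equation}
|\E e^{2\pi ij\beta K}|\le\exp(-8c^2\ell^2\|j\beta\|^2).
\label{char}
\end{equation}
This follows from the Poisson and binomial characteristic functions and from $1-\cos2\pi t\ge8\|t\|^2$.

\subsection{Networks with many steady states}
\label{construct}

Fix $0<\delta\le1/60$ and put $\gamma=\delta/\sqrt c$. For coprime integers $p$ and $q$, we choose
\begin{equation}
\beta=\frac{p+\gamma}q,\qquad \sigma=\frac\delta q .
\label{choice}
\end{equation}
The three lower bounds of Theorem 1 come from the following choices.

(a) Take $p=0$, $q=1$, and $g=\beta$. Then $b=0$ and $v\sim\delta\sqrt c$.

(b) For rational $g$, take $p/q=g$.

(c) For Diophantine $g$, fix $0<\varepsilon<1/12$. Dirichlet's theorem gives $q\le c^{1/4+\varepsilon}$ with $|qg-p|\le c^{-1/4-\varepsilon}$. Equation~(\ref{dio}) forces $q\ge c^{1/4}$ for large $c$, and so $|g-p/q|\le c^{-1/2}$.

In every case $|b|\le C\sqrt v$ and $q\le c^{1/3}$.

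We first make the smooth part flat. On compact subsets of $(0,1)$ we have $T_1'/\sqrt v=b/\sqrt v-Q'+O(v^{-1/2})$. Because $Q'$ takes all real values, $T_1'$ vanishes at a point $\rho_*$ of a fixed compact subset. This point does not depend on $\theta$. We take $\theta$ anywhere in the interval on which $|T_1(\rho_*)|\le1/(100q)$. Since $|T_1''|\le C\sqrt v$ near $\rho_*$,
\begin{equation}
|T_1(x)|\le\frac1{50q}\quad\text{for }|x-\rho_*|\le2w,\qquad w=C^{-1}(q\sqrt v)^{-1/2}.
\label{flat}
\end{equation}
Here $w\gg\Lambda\ell$. Thus Eq.~(\ref{main}) holds for $|\rho-\rho_*|\le w$, with $|T_1(\xi)|\le1/(50q)$. Its error term is $\tO(v^{-1/2})=o(1/q)$.

We now evaluate the oscillating part. The Fourier series of $S$ gives
\begin{equation}
\bar S(\rho)=\sum_{j\ge1}\frac{e^{-2\pi^2j^2\sigma^2}}{\pi j}\,
{\rm Im}\,\E e^{2\pi ij(\beta K-\theta)} .
\label{fourier}
\end{equation}
The terms with $j>q\Lambda$ have a negligible absolute sum. If $j\le q\Lambda$ is not a multiple of $q$, then $\|j\beta\|\ge1/q-\Lambda\gamma\ge1/(2q)$, and the term is negligible by Eq.~(\ref{char}). The multiples of $q$ add up to $q^{-1}\E S(q\beta K-q\theta+q\sigma Z)$. Since $pK$ is an integer, we obtain, up to a negligible error,
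\begin{equation}
\bar S(\rho)=\frac1q\,\E S\big(t(\rho)+X\big),\qquad
t(\rho)=\gamma c\rho-q\theta,\qquad X=\gamma(K-c\rho)+\delta Z .
\end{equation}
We have $\E X^2\le2\delta^2$, so $\Prob(|X|>1/8)\le128\delta^2$. If $\{t\}=1/4$, it follows that $\E S(t+X)\ge1/8-80\delta^2\ge1/10$. Likewise $\E S(t+X)\le-1/10$ if $\{t\}=3/4$.

In the window $|\rho-\rho_*|\le w$, the function $f$ is therefore positive where $\{t\}=1/4$ and negative where $\{t\}=3/4$. At these points $|f|\ge1/(Cq\sqrt v)>c^{-1}$. The phase $t$ advances by $2w\gamma c$ across the window. For fixed $\delta$ we conclude that
\begin{equation}
M\ge C^{-1}c^{1/2}q^{-1/2}v^{-1/4}.
\label{lower}
\end{equation}
This is of order $c^{3/8}$ in case (a), of order $c^{1/4}$ in case (b), and at least of order $c^{1/8-\varepsilon/2}$ in case (c).

\subsection{Two ways of counting crossings}

The upper bounds rest on two tools. By a \emph{cell} we mean an interval $|\rho-x|\le\ell(x)$ with $0<x<1$.

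\medskip\noindent\textbf{Lemma 2.} (i) \emph{A cell contains at most $\Lambda^2$ crossings.}

(ii) \emph{If $\sup_k|\tilde a_k-a_k|$ is negligible, then $M$ is at most the number of sign changes of the sequence $\tilde a_k$.}
\medskip

\emph{Proof.} Let $P_\rho(k)=\Prob(K=k)$, continued to complex $\rho=x+\ell(x)\zeta$. The sum $\sum_k|P_\rho(k)|^2/P_x(k)$ equals $e^{|\zeta|^2}$ (ER) or $(1+|\zeta|^2/c)^c$ (RR). The Cauchy--Schwarz inequality gives $|f(\rho)|\le2e^{|\zeta|^2/2}$. By Cauchy's estimate on $|\zeta|=2$, the Taylor polynomial of degree $\lfloor\Lambda^2\rfloor$ approximates $f$ on the cell with negligible error. This proves (i).

For (ii), $\E\tilde a_K$ is a positive multiple of a power series in $\rho$ (ER) or of a polynomial in $\rho/(1-\rho)$ (RR). The coefficients have the signs of $\tilde a_k$. By Descartes' rule \cite{Polya}, the number of positive zeros does not exceed the number of sign changes of the coefficients. Each crossing of $f$ forces such a zero. \hfill$\square$
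\medskip

We also use an elementary \emph{window estimate}. If $F''\le-\kappa<0$ on an interval, then the set where $|F|\le h$ consists of at most two intervals. Comparing the midpoint of each with its ends shows that its length is at most $4\sqrt{h/\kappa}$.

\subsection{Upper bounds at weak noise}
\label{weak}

Let $\sigma\le\Lambda$. We shall prove that
\begin{equation}
M\lesssim\min\{c^{1/2}v^{-1/4},\;1+v^{3/4}\}.
\label{upper}
\end{equation}
Using the first term for $v\ge\sqrt c$ and the second for $v\le\sqrt c$ gives $M\lesssim c^{3/8}$. For fixed $g$, the first term gives $M\lesssim c^{1/4}$.

\emph{First bound.} The points that are not interior lie within $\tO(1/c)$ of $0$ or $1$, or, in the ER network, within $\tO(c^{-1/2})$ of $1$. They are covered by $\tO(1)$ cells. We divide the interior points into $O(\Lambda)$ intervals, called blocks, on which $x$ and $1-x$ vary by at most a factor of two.

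Fix a block $B$, and let $B^+$ be the union of the $U_\rho$ with $\rho\in B$. On $B^+$ the functions $\ell$ and $d$ vary by bounded factors, and we use the same letters for their maxima there. Equation~(\ref{curv}) and $\ell^2\ge x(1-x)/c$ give
\begin{equation}
\ell^2\min_{B^+}|T''|\gtrsim d\sqrt{v/c}.
\label{cellcurv}
\end{equation}
By the window estimate, $W=\{x\in B^+:|T(x)|\le H\}$ and its $\Lambda\ell$-neighborhood in $B$ are covered by
\begin{equation}
\tO\big(1+d^{-1/2}(c/v)^{1/4}\big)
\label{cells}
\end{equation}
cells. The rest of $B$ consists of at most three intervals, which contain no crossings by the sign rule. Each boundary between two pieces adds at most one crossing. Lemma 2(i) and $d\ge c^{-1/2}$ now give the first bound.

\emph{Second bound.} We have $a_0>0$, and $a_k<0$ for $k\ge c$. Since $Q''\gtrsim1$, the subset of $[1/c,1-1/c]$ where $|T|\le H$ consists of at most two intervals of length $\tO(v^{-1/4})$. By Lemma 1(ii), the remaining indices contribute a bounded number of sign changes to $a_k$.

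Let $I$ be one of these intervals, and suppose $g\le1/2$. As $x=k/c$ runs over $I$, the quantity $gk$ changes by $\tO(v^{3/4})$, because $gc\le2v$. The quantity $bx=T+\theta+\sqrt vQ$ changes by $\tO(1+\sqrt v)$. Hence $\beta k=gk+bx$ changes by $\tO(1+v^{3/4})$.

Cut $I$ wherever $gk$ or $\beta k-\theta\pm\sigma\Lambda$ is an integer, regarding $k$ as real. This produces $\tO(1+v^{3/4})$ pieces. On each piece we approximate both factors in
\begin{equation}
\psi(k)=\sum_{l=0}^c\Prob(L_k=l)\,\Phi\Big(\frac{\beta k-\theta-l}\sigma\Big).
\end{equation}
For each $l$, the argument of $\Phi$ stays below $-\Lambda$, above $\Lambda$, or in $[-\Lambda,\Lambda]$. With negligible error we may replace $\Phi$ by $0$, by $1$, or by its Taylor polynomial of degree $\lfloor\Lambda^3\rfloor$, respectively.

The probability $\Prob(L_k=l)$ is the $l$th Fourier coefficient of $\chi^k$, where $\chi=1-g+ge^{i\omega}$. Write $k=k_0+j$, with $k_0$ the first integer of the piece, so that $0\le j\le1/g$. In the expansion $\chi^k=\chi^{k_0}\sum_m\binom jm(\chi-1)^m$, the $m$th term has modulus at most $2^m/m!$. Keeping the terms with $m\le\Lambda^2$ gives a polynomial in $j$, again with negligible error.

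On each piece, $a_k$ is thus negligibly close to a real polynomial of degree $O(\Lambda^3)$. Lemma 2(ii) gives the second bound. For $g>1/2$, we write $\beta k-L_k=(k-L_k)-(1-\beta)k$ and repeat the argument with $1-g$ and $1-\beta$.

\subsection{Upper bound at strong noise}

Let $\sigma\ge\Lambda$. Divide $1\le k<c$ into $O(\Lambda)$ ranges $k_0\le k<2k_0$. In one range put $\Sigma^2=g(1-g)k_0+\sigma^2$ and $y_k=(\beta-g)k-\theta$. If $y_k>\Lambda\Sigma$ or $y_k<-\Lambda\Sigma$, Bernstein's inequality shows that $\psi(k)$ is negligibly close to $1$ or $0$, respectively. The other values of $k$ form an interval, on which we use Fourier inversion:
\begin{equation}
\psi(k)=\frac12+\frac1\pi\int_0^\infty e^{-\sigma^2\omega^2/2}\,
{\rm Im}\big[e^{i\omega y_k}\E e^{-i\omega(L_k-gk)}\big]\frac{d\omega}\omega .
\end{equation}
For $\omega\le1$ the expectation equals $e^{k\lambda(\omega)}$, where $|\lambda|\le g(1-g)\omega^2$ and ${\rm Re}\,\lambda\le-g(1-g)\omega^2/4$. Together with the Gaussian factor, this makes the range $\omega>\Lambda/\Sigma$ negligible.

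For $\omega\le\Lambda/\Sigma$, the exponent $i\omega y_k+k\lambda$ is affine in $k$, and its modulus is at most $3\Lambda\Sigma\omega\le3\Lambda^2$. Replace its exponential by the Taylor polynomial of degree $\lfloor\Lambda^3\rfloor$. The error is at most $\Sigma\omega/\Lambda$ times a negligible quantity, so it remains negligible after integration. Hence $a_k$ is negligibly close to a polynomial of degree at most $\Lambda^3$ on each of $O(\Lambda)$ intervals, and Lemma 2(ii) gives $M=O(\Lambda^4)$. This proves (d) and completes the proofs of (a) and (b).

\subsection{Diophantine fractions of inhibitory neurons}

It remains to prove the upper bound in (c), for which we may assume $\sigma\le\Lambda$. Fix a Diophantine $g$ and a small $\varepsilon>0$, and return to the blocks of Sec.~\ref{weak}. By Eq.~(\ref{cells}), a block with $d\ge c^{-1/4}$ contains $\tO(c^{1/8})$ crossings. Consider a block with $d<c^{-1/4}$. There $s\ge1/(Cd)$.

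Let $b_0=cd+\max_{B^+}\sqrt v\,|Q'|$. Equation~(\ref{curv}) gives $b_0\lesssim cd$. If $|b|\ge2b_0$, then $|T'|\ge cd\ge1/\ell$ on $B^+$. In that case $W$ is covered by $\tO(1)$ cells, and the block contains $\tO(1)$ crossings. We may therefore assume $|b|<2b_0$, so that $|\beta-g|\lesssim d$.

Put $m=\lfloor d^{-1/2+\varepsilon}\rfloor$. For $1\le j\le m$ and large $c$, Eq.~(\ref{dio}) gives
\begin{equation}
\|j\beta\|\ge C_\varepsilon^{-1}m^{-1-\varepsilon}-\tO(md)\ge d^{1/2}.
\end{equation}
By Eqs.~(\ref{dd}) and (\ref{char}), $|\E e^{2\pi ij\beta K}|\le e^{-8/d}$ for these $j$ and all $\rho\in B$. The Erd\H{o}s--Tur\'an inequality \cite{Kuipers} states that any real random variable $Y$ satisfies
\begin{equation}
\sup_{0\le t\le1}\big|\Prob(\{Y\}\le t)-t\big|\le C\Big(\frac1m+\sum_{j=1}^m\frac{|\E e^{2\pi ijY}|}j\Big).
\end{equation}
Since $\E S(Y)=\int_0^1[\Prob(\{Y\}\le t)-t]\,dt$, we obtain $|\bar S|\le Cd^{1/2-\varepsilon}$ on $B$.

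Let $h$ be a sufficiently large constant multiple of $d^{1/2-\varepsilon}$, and let $W_1=\{x\in B^+:|T_1(x)|\le h\}$. If $U_\rho\subset W\setminus W_1$, Eq.~(\ref{main}) shows that $f(\rho)$ has the sign of $T_1(\rho)$. By Eq.~(\ref{curv}), $|T_1''-T''|\lesssim|T''|/s$, so $T_1$ is concave on $B^+$ and also satisfies Eq.~(\ref{cellcurv}). Hence $W_1$ consists of at most two intervals, covered by $\tO(\sqrt{h/d})=\tO(c^{1/8+\varepsilon/4})$ cells.

Remove from $B$ the $\Lambda\ell$-neighborhoods of $W_1$ and of the endpoints of $W$. What remains is a bounded number of intervals without crossings. Lemma 2(i), summed over the blocks, gives $M\lesssim c^{1/8+\varepsilon/4}$. As $\varepsilon$ is arbitrary, Theorem 1 is proved. \hfill$\square$

\section{Stability of the steady states}

We now show that many of the states just constructed are attractors of Eqs.~(\ref{rate}).

\medskip\noindent\textbf{Theorem 2.} \emph{In the networks of Sec.~\ref{construct}, $\theta$ can be chosen so that the bound (\ref{lower}) also holds for the number of steady states that are linearly stable for all $\alpha\ge1$. In case (a), given any $\alpha_0>0$, a sufficiently small fixed $\delta$ yields at least $C^{-1}c^{3/8}$ steady states that are linearly stable for all $\alpha\ge\alpha_0$. Here $C$ and the required size of $c$ depend on $\alpha_0$.}
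\medskip

\emph{Proof.} Differentiating the Poisson or multinomial law gives, at $\rho_e=\rho_i=\rho$,
\begin{equation}
D_e\equiv\frac{\partial\Psi}{\partial\rho_e}=c(1-g)\Prob(-\beta<Y\le0),\qquad
D_i\equiv-\frac{\partial\Psi}{\partial\rho_i}=cg\,\Prob(0<Y\le1-\beta).
\end{equation}
Here $Y=\beta K'-L_{K'}+\sigma Z-\theta$, where $K'$ is Poisson with mean $c\rho$ (ER) or binomial with parameters $(c-1,\rho)$ (RR). We have $f'=D_e-D_i-1$, and the Jacobian $\widehat J$ of Eqs.~(\ref{rate}) satisfies
\begin{equation}
\det\widehat J=-\alpha f',\qquad
{\rm tr}\,\widehat J=D_e-\alpha D_i-1-\alpha .
\label{jac}
\end{equation}
For $\alpha\ge1$, every zero of $f$ with $f'<0$ is therefore stable.

Because $\partial f/\partial\theta<0$, the zeros of $f$ form a smooth graph $\theta(\rho)$. By Sard's theorem they are all simple for almost every $\theta$, and we choose such a $\theta$ in the allowed interval. Each passage of $\{t(\rho)\}$ from $1/4$ to $3/4$ inside the window then contains a zero with $f'<0$. This proves the first statement.

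In case (a), consider any $\rho$ in the window with $1/4\le\{t\}\le3/4$. Put $X_1=\gamma(K'-c\rho)$, so that $\E X_1^2\le\delta^2$ and
\[
Y=t+X_1+\delta Z-L_{K'}.
\]
As $c\to\infty$, the point $\rho_*$ tends to the minimizer of $Q$. The constants below are thus independent of $\delta$ once $c$ is large.

The event $-\beta<Y\le0$ requires $t+X_1+\delta Z$ to lie within $\beta$ of an integer, and $L_{K'}$ to equal that integer. Given $K'$, the first condition has probability $O(\beta/\delta)$. If $|X_1|\le1/8$, it forces $|\delta Z|\ge1/10$, and the Gaussian tail reduces its probability to $O(\beta\delta)$. Since $\Prob(|X_1|>1/8)\le64\delta^2$, its total probability is $O(\beta\delta)$. Given $K'\ge c\rho/2$ and $Z$, the second condition has probability at most $C/\sqrt v$. The event $K'<c\rho/2$ is negligible. As $c\beta\le2v$, we obtain $D_e\le C\delta\sqrt v$.

With probability at least $1/2$, both $|X_1|$ and $|\delta Z|$ are at most $1/16$. On this event, $L_{K'}=\lfloor t\rfloor$ implies $1/8\le Y\le7/8$. Moreover $\lfloor t\rfloor-gK'=-\theta+O(1)=su+O(1)$, so Eq.~(\ref{local}) gives this value of $L_{K'}$ a conditional probability of at least $1/(C\sqrt v)$. Hence $D_i\ge\sqrt v/C$.

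For small $\delta$ it follows that $D_e\le\min\{1,\alpha_0\}D_i$. By Eq.~(\ref{jac}), every zero in the window with $1/4\le\{t\}\le3/4$ is stable for $\alpha\ge\alpha_0$. \hfill$\square$

\section{Discussion and Conclusions}

We have counted the steady states of the rate equations of one neuronal model on three topologies. All-to-all networks have at most three. In ER and RR networks with suitable parameters, the number of stable states grows as a power of the degree. The two random networks share all three exponents, which extends the similarity found in Ref.~\cite{Lopes}. The mean and variance of the input do not explain the effect, since the diffusion approximation keeps both and still has at most three steady states.

In the optimal construction, a steady state corresponds to the number $\lfloor t\rfloor$ of inhibitory spikes that a typical neuron can receive and still fire. Within one tooth, additional excitation hardly changes this integer, whereas additional inhibition silences more neurons. The feedback is then almost purely negative, which is why the states can be stable even when inhibition is slow.

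The effect is visible at moderate degree, as the following numerical illustration shows. Keep the values $c=1000$, $J_e=1$, and $\sigma^2=10$ of Ref.~\cite{Lopes}, in its units, and take $g_i=0.004$, $J_i=-130$, and $\Omega-\langle n\rangle=250$ in an ER network. Summing over the Poisson number of inhibitory spikes, with a normal approximation for the excitatory spikes only, gives
\[
\begin{array}{c|rrrrrrrrr}
\rho&0.10&0.28&0.34&0.42&0.48&0.55&0.61&0.67&0.73\\ \hline
f(\rho)&-0.10&0.03&-0.08&0.07&-0.03&0.06&-0.03&0.02&-0.06
\end{array}
\]
Together with $f(0)>0$, these values indicate nine steady states. For the standard choice $J_i=-3$, in contrast, continuous noise of the same variance damps every harmonic in Eq.~(\ref{fourier}) by a factor smaller than $10^{-5}$.

The optimal count uses a tuned noise level, but unbounded multistability does not need one. In case (a), set $\langle n\rangle=\Omega$. Then $T_1$ has a zero near $x=1/2$ with slope $O(\sqrt v)$, and Eq.~(\ref{flat}) holds around this zero with $w=1/(C\sqrt v)$. The same proofs give at least $C^{-1}c^{1/4}$ stable states for small $\delta$.

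Several questions remain open. Our upper bounds do not count zeros separated only by excursions of $f$ smaller than $c^{-A}$, and we do not know whether such zeros can change the exponents. We have not estimated the lifetimes of the states in finite networks. Finally, the model gives all synapses of one type the same efficacy. We expect a spread of efficacies to damp the sawtooth as noise does, and it would be useful to know how much spread the multistability tolerates.

\end{document}
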